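\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Entropic Group Competition Test: Asymptotically Optimal False Discovery Rate Control under Arbitrary Inter-group Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
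Knockoff and target-decoy statistics often come in $d$ groups, with exact symmetry inside each group and unknown dependence between groups. Deng and Fu control the false discovery rate (FDR) in this setting with the group competition filter, which divides the level by a factor of order $\log d$. Their second filter loses a constant factor and needs order $d$ rejections. We propose the entropic group competition (EGC) filter, which is defined by a convex program and controls the FDR in finite samples under the same assumption. It divides the level only by $(1+\eps)^2$, where $\eps>0$ can be arbitrarily small. The number of groups enters through an additive entropy term, which charges $\log(d/S)$ to each of the $S$ groups used. We then show that no procedure does better to first order. For models in which the probability of winning the competition increases with the score, a variational formula gives a critical level $\alpha^*(N)$ for making $N$ discoveries. Above this level, the EGC filter with small $\eps$ makes $(1-o(1))N$ discoveries with probability tending to one. At a level $\alpha$ below it, every procedure that is valid under arbitrary inter-group dependence reaches $N$ discoveries with probability at most $\alpha/\alpha^*(N)+o(1)$. These limits hold when $N$ is at least proportional to the growing number of signals, and either few groups carry signal or those that do carry many signals on average.
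\end{abstract}

\section{Introduction}

The false discovery rate of a rejection set $\cR$ is
\[
\mathrm{FDR}=\EE[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\cR\cap\mathcal H_0|}{1\vee|\cR|},
\]
where $\mathcal H_0$ is the set of true nulls \cite{BH}. Target-decoy competition \cite{EG} and the knockoff filter \cite{BC} control it without p-values. Each hypothesis receives a score, together with a label that records whether it beat an artificial competitor. Null labels behave like independent coin flips, so the losers above a threshold estimate the false discoveries above it.

The coin-flip property may be available only inside groups of hypotheses. This happens, for example, when separate knockoff analyses are run on the same samples. Deng and Fu \cite{DF} formalized this setting, and their work is the starting point of this paper. Their group competition (GC) filter runs a competition filter in each of the $d$ groups and reports the union. Their main theorem \cite[Theorem~3.3]{DF} gives FDR control under arbitrary inter-group dependence once the level is divided by a factor of order $\log d$, and they show that the GC filter needs this order. Their consistent group competition (CGC) filter gives each group a fixed share of a global error budget, and under dependence it pays a constant factor \cite[Corollary~4.10]{DF}. These results leave open how much of either loss comes from the filter and how much from the problem. We answer this question to first order.

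The constant-factor approach goes back to the multilayer knockoff filter \cite{KS}, where the constant is $1.93$, and to the GGM knockoff filter \cite{LM}. A constant factor for dependent groups is also present in the later framework of \cite{DF2}. Another approach converts each group's rejections into e-values \cite{RB,LZ} and applies the e-BH procedure \cite{WR}, which requires a preliminary level and group weights. Group-walk \cite{GW} and the compound p-values of \cite{LBSR} handle heterogeneity, but assume symmetry jointly over all hypotheses. For a single list, simultaneous FDP bounds are given in \cite{KR,LMG}. We know of no earlier result that identifies the best power attainable under the assumption of \cite{DF}. Table~\ref{tab:compare} compares our filter with theirs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Three filters for arbitrary inter-group dependence, with $d$ groups of equal size. A group is active if it has a rejection, and $S$ is the number of active groups.}
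\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.24\textwidth}p{0.21\textwidth}p{0.26\textwidth}@{}}
\hline
 & \textbf{GC filter} \cite{DF} & \textbf{CGC filter} \cite{DF} & \textbf{EGC filter}\\
\hline
\textbf{Level divided by} & Order $\log d$ & A fixed constant & $(1+\eps)^2$\\
\hline
\textbf{Total offset} & Order $S\log d$ & Order $d$ & Order $S\log(\ee d/S)$\\
\hline
\textbf{Error budget} & Separate in each group & Equal shares & Pooled\\
\hline
\textbf{Matching lower bound} & In order, for this filter & None given & To first order, for all procedures\\
\hline
\end{tabular}
\end{table}

We make three contributions. First, we construct the EGC filter and prove finite-sample FDR control (Theorem~\ref{thm:fdr}). Group sizes and symmetry parameters may differ, and the guarantee is simultaneous over all feasible outputs. Second, we compare it with the GC filter on every data set. As $d\to\infty$, it matches the GC filter's number of rejections at a level at most $(1+\eps)^2+o(1)$ times as large, and at a far smaller level when each active group has many losers above its threshold (Proposition~\ref{pro:gc}). Third, we find the critical level for a given number of discoveries, over all valid procedures, and show that the EGC filter attains it up to the factor $(1+\eps)^2$ (Theorem~\ref{thm:opt}). This holds model by model. The competing procedure may be randomized and tailored to the model, while the EGC filter uses no knowledge of the model.

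Section~\ref{sec:frame} recalls the framework. Section~\ref{sec:egc} defines the EGC test, and Section~\ref{sec:asy} gives its asymptotic theory. Section~\ref{sec:disc} states what remains open. The proofs are in the appendices.

\section{Group Competition Test: Framework and Limitations}
\label{sec:frame}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a_+=a\vee0$. For $r>0$ put $p=r/(1+r)$ and $\lb=\log(1/p)$. Let $G$ be geometric, with $\PP\{G=g\}=(1-p)p^g$ for $g\ge0$. It has mean $r$ and cumulant generating function
\[
\Lambda(\lambda)=-\log(1+r-r\ee^{\lambda}),\quad 0\le\lambda<\lb,\qquad \Lambda(\lb)=+\infty .
\]
The ratio $\Lambda(\lambda)/\lambda$ is increasing and tends to $r$ as $\lambda\downarrow0$. For $u\ge0$ and $v\in\RR$ let
\begin{equation}\label{eq:D}
D(v,u)=\sup_{0\le\lambda<\lb}\{\lambda v-u\Lambda(\lambda)\},\qquad I(y)=D(y,1).
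\end{equation}
This function is convex and nondecreasing in $v$, and vanishes for $v\le ru$. For $v>ru$ it is strictly increasing, and
\[
D(v,u)=v\log\frac{v}{p(u+v)}+u\log\frac{u}{(1-p)(u+v)},
\]
with $0\log0=0$. A subscript $i$ on $p$, $\lb$ or $\Lambda$ means that $r=r_i$.

\subsection{Group competition statistics and filters}

Group $i\in[d]$ has $m_i$ hypotheses, a null set $\mathcal H_0^i\subseteq[m_i]$, scores $\mathbf W_i\in\RR^{m_i}$ and labels $\mathbf L_i\in\{0,1\}^{m_i}$.

\begin{Def}[\cite{DF}]\label{def:gcs}
The pairs $(\mathbf W_i,\mathbf L_i)$, $i\in[d]$, are group competition statistics with symmetry parameters $r_1,\dots,r_d>0$ if
\begin{equation}\label{eq:sym}
\PP\{L_{ij}=1\mid\mathbf W_i,\mathbf L_{i,-j}\}=r_i\,\PP\{L_{ij}=0\mid\mathbf W_i,\mathbf L_{i,-j}\},\qquad i\in[d],\ j\in\mathcal H_0^i .
\end{equation}
\end{Def}

This restricts only the marginal law of each group. We call a procedure, possibly randomized, \emph{valid at level $\alpha$} if its FDR is at most $\alpha$ for all null sets and all joint laws satisfying \eqref{eq:sym}.

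Let $R^i_+(t)$ and $R^i_-(t)$ count the hypotheses of group $i$ that have score at least $t$ and label $1$ and $0$, respectively. Suppose that $m_i=m$ and $r_i=r$. The GC filter takes in each group the lowest threshold $t_i$ with $1+R^i_-(t_i)\le qR_+^i(t_i)$, or $t_i=+\infty$ if there is none. It rejects the hypotheses with label $1$ and score at least $t_i$. By \cite[Theorem~3.3]{DF}, it is valid at level $\alpha$ for
\begin{equation}\label{eq:q}
q=\sup_f\frac{\alpha}{f^{-1}\big(d\,\EE f(G\wedge m)\big)},
\end{equation}
where $f$ ranges over the nonnegative functions with $f'>0$ and $f''\ge0$.

\subsection{Limitations and motivation}

The choice $f(x)=\ee^{\lambda x}$ in \cite[Corollary~3.4]{DF} leads to the constraint
\begin{equation}\label{eq:gc}
\big(1+R^i_-(t_i)\big)\frac{\log d+\Lambda(\lambda)}{\lambda}\le\alpha R^i_+(t_i)\qquad\text{in each active group.}
\end{equation}
Thus $\log d$ is paid again for every hypothesis with label $0$.

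No fixed level $q>0$ works for all $d$, even for independent groups. If all hypotheses are null and $m\ge1/q$, then any group whose labels all equal $1$ is rejected, so $\mathrm{FDR}\ge1-(1-p^m)^d\to1$. In particular, the bound free of $d$ in \cite[Theorem~4.1]{DF} cannot hold as stated. An improvement therefore has to change the filter.

The CGC filter requires $r'(1+R_-^i(t_i))\le(\alpha/d)\sum_kR_+^k(t_k)$ in each active group, where $r'>r$ includes the correction for dependence. It cannot return a nonempty set with fewer than $r'd/\alpha$ elements, which is a serious restriction when few groups contain signals.

\section{Entropic Group Competition Test}
\label{sec:egc}

\subsection{Entropic group competition filter}

Fix $\eps\in(0,1]$ and put $\beta=1/(1+\eps)$. Let $\bar G_n$ be the mean of $n$ independent copies of $G$, and define
\begin{equation}\label{eq:kappa}
a_n=\EE\,\ee^{nI(\beta\bar G_n)},\qquad
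K=\Lambda(\beta\lb)+\sum_{n\ge1}\frac{a_n-1}{n},\qquad
\kappa=K+\log\Big(1+\frac1\eps\Big).
\end{equation}
These constants depend only on $r$ and $\eps$, and we write $K_i,\kappa_i$ when $r=r_i$. The constant $K$ is the cost of choosing a monotone sequence of bets after seeing the labels.

\begin{Lemma}\label{lem:Z}
Let $L_1,\dots,L_n$ be independent $\mathrm{Bernoulli}(p)$ variables, and let
\[
Z=\sup_{\lb\ge\lambda_1\ge\dots\ge\lambda_n\ge0}\Big\{\beta\sum_{j:L_j=1}\lambda_j-\sum_{j:L_j=0}\Lambda(\lambda_j)\Big\}.
\]
Then $\EE\,\ee^Z\le\ee^K$ for every $n$. Moreover, $0\le K\le\Lambda(\beta\lb)-\eps^{-1}\log\big(1-\ee^{-I(r/\beta)}\big)<\infty$.
\end{Lemma}

Fix weights $\omega_i>0$ with $\sum_i\omega_i=1$; the default is $\omega_i=1/d$. The filter has three sets of variables. The number $w_{ij}$ is the probability of rejecting hypothesis $(i,j)$ when its label is $1$. The part $x_{ij}$ of it is checked against the losers, and the remainder is counted as false. The multiplier $\tau_i$ measures how much group $i$ is used.

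\begin{Def}\label{def:egc}
A triple $(w,x,\tau)$ is \emph{admissible} if
\[
0\le x_{ij}\le w_{ij}\le1,\qquad x_{ij}\le\lb_i\tau_i,\qquad x_{ij}\ge x_{ik}\ \text{ whenever }W_{ij}\ge W_{ik}.
\]
With $|\tau|=\sum_i\tau_i$, put $R(w)=\sum_{i,j}w_{ij}L_{ij}$ and
\[
\widehat V(w,x,\tau)=\sum_{i}\tau_i\Big(\log\frac{\tau_i}{\omega_i|\tau|}+\kappa_i\Big)
+\sum_{(i,j):L_{ij}=0}\tau_i\Lambda_i\Big(\frac{x_{ij}}{\tau_i}\Big)
+\sum_{(i,j):L_{ij}=1}(w_{ij}-x_{ij}).
\]
Terms with $\tau_i=0$ in the first two sums are zero. An admissible triple is \emph{feasible at level $\alpha$} if
\begin{equation}\label{eq:feas}
(1+\eps)^2\,\widehat V(w,x,\tau)\le\alpha R(w).
\end{equation}
The \emph{EGC filter} maximizes $R(w)$ over the feasible triples, and scales the maximizer down so that $R(w)$ is replaced by its integer part. It then rejects a random set of exactly $R(w)$ hypotheses, which contains $(i,j)$ with probability $w_{ij}L_{ij}$.
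\end{Def}

The function $\widehat V$ is convex, lower semicontinuous and positively homogeneous. Since relative entropy is nonnegative,
\begin{equation}\label{eq:Vlow}
\widehat V(w,x,\tau)\ge|\tau|\log(1+1/\eps).
\end{equation}
Hence the feasible set is convex and compact, contains $0$, and is preserved by scaling down. To be definite, we take the maximizer of least Euclidean norm. The random set is obtained by systematic sampling \cite{Madow}: lay half-open intervals of lengths $w_{ij}L_{ij}$ end to end, and select those that meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$.

\subsection{FDR control}

\begin{Thm}\label{thm:fdr}
For any group competition statistics and any $\alpha>0$,
\[
\EE\Bigg[\sup_{(w,x,\tau)\text{ feasible at level }\alpha}\frac{\sum_i\sum_{j\in\mathcal H_0^i}w_{ij}L_{ij}}{R(w)}\Bigg]\le\alpha,
\]
with $0/0=0$. In particular, the EGC filter is valid at level $\alpha$.
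\end{Thm}

Several ingredients come from earlier work. With a single bet $\lambda$, the process behind Lemma~\ref{lem:Z} is the exponential martingale of \cite{KS,KR}. We pass to all monotone bets through Spitzer's combinatorial lemma and the concave majorant of a random walk \cite{Spitzer,AP}. The groups are combined by averaging e-values \cite{VW}, followed by the change of measure used in PAC-Bayes bounds \cite{McA}. The last term of $\widehat V$ is a form of interpolation \cite{GHS}. Simultaneous FDR control is studied in \cite{Xu}, and fractional rejections in \cite{Ramdas}.

Because of the supremum, any feasible triple may be used. Indicator weights give a version without randomization.

\begin{Coro}\label{coro:thr}
Let $r_i=r$. Choose thresholds $t_1,\dots,t_d$ and $\lambda\in(0,\lb)$ in any data-dependent way. Let $S$ be the number of finite thresholds, and let $R_\pm=\sum_iR^i_\pm(t_i)$. Suppose that
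\begin{equation}\label{eq:thr}
(1+\eps)^2\,\frac{S\{\log(d/S)+\kappa\}+R_-\Lambda(\lambda)}{\lambda}\le\alpha R_+
\end{equation}
whenever $S>0$. Then $\{(i,j):W_{ij}\ge t_i,\ L_{ij}=1\}$ has FDR at most $\alpha$.
\end{Coro}

Compared with \eqref{eq:gc}, the logarithm is paid once per group, the groups share one constraint, and $\lambda$ adapts to the data. Also, $\log d$ becomes $\log(d/S)$, which recalls the adjustment for selected families in \cite{BB}. When $R_-/\{S\log(\ee d/S)\}\to\infty$, the best $\lambda$ makes the fraction in \eqref{eq:thr} equal to $(1+o(1))rR_-$. This is the usual uncorrected estimate of the number of false discoveries.

\begin{Pro}\label{pro:gc}
Let $m_i=m$, $r_i=r$, $\omega_i=1/d$ and $\alpha\in(0,1)$. Consider any data set on which the GC filter with level \eqref{eq:q} has $S\ge1$ active groups and $R_-$ hypotheses with label $0$ at or above its thresholds. Then its rejection set satisfies \eqref{eq:thr}, for some $\lambda$, at the level
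\[
(1+\eps)^2\alpha\left\{\frac{S}{S+R_-}\cdot\frac{\log(d/S)}{\log d}+\mathcal O\Big(\frac{\log\log d}{\log d}\Big)\right\},\qquad d\to\infty .
\]
The implied constant depends only on $r$ and $\eps$. At this level and above, the EGC filter makes at least as many rejections as the GC filter makes at level $\alpha$.
\end{Pro}

\section{Asymptotic Theory and Optimality}
\label{sec:asy}

In this section $m_i=m$ and $r_i=r$, as in \cite[Theorem~3.3]{DF}, and $\omega_i=1/d$. We define the models and the critical level, state the optimality theorem, and then work out an example.

\subsection{Monotone models and the critical level}

\begin{Def}\label{def:model}
A \emph{monotone model} has $d$ types. Type $i$ consists of a fixed score vector $W^{(i)}\in\RR^m$ and probabilities $\theta_{ij}\in[p,1]$, with $\theta_{ij}\ge\theta_{ik}$ whenever $W^{(i)}_j\ge W^{(i)}_k$. The labels of type $i$ are $\mathrm{Bernoulli}(\theta_{ij})$, independently over $i$ and $j$. An independent uniform permutation assigns the types to the $d$ groups. We write $\PP_\theta$ for the law of the data, and put
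\[
u_{ij}=1-\theta_{ij},\qquad \cS=\{i:\theta_{ij}>p\text{ for some }j\},\qquad s=|\cS|,\qquad \mu=\sum_{i,j}(\theta_{ij}-ru_{ij}).
\]
Types in $\cS$ are \emph{signal types}, and the others are \emph{null types}.
\end{Def}

The types may all be different, and their scores need not be on a common scale. If alternatives always have label $1$, then $\mu$ is the expected number of alternatives. The permutation expresses that the location of the signal is unknown. It has no effect on procedures that treat the groups symmetrically. The model is used only to measure power, and validity still refers to all laws satisfying \eqref{eq:sym}.

For an array $v=(v_{ij})$, let $D_i(v)=\sum_jD(v_{ij},u_{ij})$. For $c\ge0$ and $0<N\le\sum_{i,j}\theta_{ij}$, let
\[
\cV_c=\Big\{v:\ ru_{ij}\le v_{ij}\le\theta_{ij},\ \ \frac1d\sum_{i=1}^d\ee^{D_i(v)}\le\ee^c\Big\},\qquad
\cW_N=\Big\{w\in[0,1]^{d\times m}:\sum_{i,j}\theta_{ij}w_{ij}=N\Big\}.
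\]

\begin{Def}\label{def:crit}
Put
\[
\alpha_c(N)=\frac1N\min_{w\in\cW_N}\max_{v\in\cV_c}\sum_{i,j}w_{ij}v_{ij}\in[0,1].
\]
The \emph{critical level} for $N$ discoveries is $\alpha^*(N)=\alpha_{\log2}(N)$.
\end{Def}

An array $v$ is an explanation of the data in which $(i,j)$ is a null with label $1$ with probability $v_{ij}$. The number $D_i(v)$ measures how lucky the nulls of type $i$ must have been, and $\cV_c$ limits the total luck. Since $\cV_0=\{ru\}$, the number $\alpha_0(N)$ is the false discovery ratio of an oracle that knows $\theta$ and makes no allowance for dependence. The constant $\log2$ is only a convenient choice; see Lemma~\ref{lem:const}.

We consider sequences of models and of numbers $N\le\sum_{i,j}\theta_{ij}$, with $r$, $\eps$ and $\alpha$ fixed, such that
\begin{equation}\label{eq:regime}
\mu\to\infty,\qquad \frac{d\vee\mu}{s}\to\infty,\qquad \liminf\frac N\mu>0 .
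\end{equation}
The second condition says that signal types are rare, or that they contain many signals on average. No rate is required, and $d$ may stay bounded.

\begin{Lemma}\label{lem:const}
Assume \eqref{eq:regime} and fix $c\ge\log2$. Then $\alpha_c(N)-\alpha^*(N)\to0$. If $s\log(\ee d/s)=o(\mu)$, then also $\alpha_c(N)-\alpha_0(N)\to0$.
\end{Lemma}

\subsection{Optimality among all valid procedures}

\begin{Thm}\label{thm:opt}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item If $(1+\eps)^2\limsup\alpha^*(N)<\alpha$, then the EGC filter at level $\alpha$ satisfies
\[
\PP_\theta\{|\cR|\ge N-N^{2/3}\}\to1 .
\]
\item Every sequence of procedures that are valid at level $\alpha$ satisfies
\[
\limsup\ \alpha^*(N)\,\PP_\theta\{|\cR|\ge N\}\le\alpha .
\]
The procedures may be randomized, may reject arbitrary sets, and may depend on the arrays $(\theta_{ij})$ and $(W^{(i)}_j)$.
\end{enumerate}
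\end{Thm}

Combining the two parts gives a comparison that does not involve $\alpha^*$.

\begin{Coro}\label{coro:dom}
Assume \eqref{eq:regime}. Suppose that some sequence of procedures, valid at level $\alpha$, makes at least $N$ discoveries with probability tending to one. Then the EGC filter at any fixed level above $(1+\eps)^2\alpha$ makes at least $N-N^{2/3}$ discoveries with probability tending to one.
\end{Coro}

The probability bound in part 2 is also sharp. Suppose that $\alpha^*(N)\to a\ge\alpha$, and take $a'>(1+\eps)^2a$. Run the EGC filter at level $a'$ with probability $\alpha/a'$, and otherwise reject nothing. This is valid at level $\alpha$. It makes at least $N-N^{2/3}$ discoveries with limiting probability $\alpha/a'$, which can be made arbitrarily close to $\alpha/a$.

By Lemma~\ref{lem:const}, protection against dependence costs nothing to first order when $s\log(\ee d/s)=o(\mu)$. In that case neither the logarithmic correction nor the constant correction of \cite{DF} is needed.

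To prove part 2, we hide each signal type in its own pool of roughly $\ee^{D_i(v)}$ groups, one of which has lucky nulls. The observed data have exactly the law $\PP_\theta$, and adding an event of small probability restores \eqref{eq:sym} in every group. Making the lucky events disjoint is the idea of maximal dependence \cite{LR}, which also underlies \cite[Proposition~2]{DF}. A pool whose size is exponential in a divergence is familiar from channel simulation \cite{HJMR}.

\subsection{An explicit phase transition}

In the \emph{block model}, the $n$ highest-scoring hypotheses of each signal type have a fixed label probability $\theta\in(p,1]$. All other hypotheses have label probability $p$.

\begin{Coro}\label{coro:block}
In the block model, let $n\to\infty$ and $n^{-1}\log(d/s)\to\ell\in[0,\infty)$. Let $N=a\,sn\theta$ with $a\in(0,1]$ fixed. Then \eqref{eq:regime} holds, and
\[
\alpha^*(N)\to\frac1\theta\max\{v\le\theta:\ D(v,1-\theta)\le\ell\}.
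\]
If also $\theta<1$ and $d\to\infty$, then for every $\alpha\in(0,1)$ the GC filter with level \eqref{eq:q} makes $o(s)$ rejections in expectation in the groups that carry signal.
\end{Coro}

For $r=1$ and $\theta=1$, the boundary is $n=\alpha^{-1}\log_2(d/s)$ signals per signal group. For $r=1$, $\theta=0.98$ and $\ell=0.02$, the critical level is about $0.083$, whereas the GC filter has vanishing power at every level. If $sn=o(d)$, every nonempty output of the CGC filter consists almost entirely of nulls.

The oracle value in this example is $\alpha_0(N)=r(1-\theta)/\theta\approx0.020$. If the block scores exceed all other scores, the pooled competition filter rejects every winner in the blocks at any fixed level above $\alpha_0(N)$, with probability tending to one, by the law of large numbers. That filter controls the FDR for independent groups \cite{BC}. The gap between $0.020$ and $0.083$ is then a cost that every procedure must pay for validity under dependence.

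\section{Conclusion and Discussion}
\label{sec:disc}

Under the assumption of \cite{DF}, the multiplicative $\log d$ correction can be replaced by an additive entropy term. The resulting filter is optimal to first order, up to $(1+\eps)^2$, in every sequence of monotone models satisfying \eqref{eq:regime}.

The results have several limits. The bound on $\kappa$ grows as $\eps$ decreases, and the EGC filter does not contain the GC rejections at the same level on every data set. For small problems the filters of \cite{DF} may reject more, and we have made no numerical comparison. Theorem~\ref{thm:opt} concerns the number of discoveries, which is the quantity those filters maximize. It does not cover $N=o(\mu)$, or the case where $d$ and $\mu$ are both $\mathcal O(s)$. These two cases, and the second-order terms that would guide the choice of $\eps$, remain open.

\begin{thebibliography}{99}\small
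\bibitem{AP} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. \emph{Combin. Probab. Comput.} 20, 2011.
\bibitem{BC} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{BB} Y. Benjamini and M. Bogomolov. Selective inference on multiple families of hypotheses. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 1995.
\bibitem{DF} M. Deng and Y. Fu. Group competition test: a p-value-free false discovery rate control framework for grouped hypotheses. arXiv:2512.00901, 2025.
\bibitem{DF2} M. Deng and Y. Fu. The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245, 2026.
\bibitem{EG} J. E. Elias and S. P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nat. Methods} 4, 2007.
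\bibitem{GW} J. Freestone, T. Short, W. S. Noble and U. Keich. Group-walk: a rigorous approach to group-wise false discovery rate analysis by target-decoy competition. \emph{Bioinformatics} 38, 2022.
\bibitem{GHS} J. J. Goeman, J. Hemerik and A. Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49, 2021.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{KR} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 2020.
\bibitem{KS} E. Katsevich and C. Sabatti. Multilayer knockoff filter: controlled variable selection at multiple resolutions. \emph{Ann. Appl. Stat.} 13, 2019.
\bibitem{LR} T. L. Lai and H. Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA} 73, 1976.
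\bibitem{LBSR} J. Lee, R. F. Barber, R. J. Samworth and Z. Ren. Compound p-values for competition-based testing. arXiv:2610.20411, 2026.
\bibitem{LZ} G. Li and X. Zhang. A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905, 2023.
\bibitem{LM} J. Li and M. H. Maathuis. GGM knockoff filter: false discovery rate control for Gaussian graphical models. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{LMG} J. Li, M. H. Maathuis and J. J. Goeman. Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{Madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20, 1949.
\bibitem{McA} D. A. McAllester. PAC-Bayesian model averaging. \emph{Proc. COLT}, 1999.
\bibitem{Ramdas} A. Ramdas. The stable false discovery rate. arXiv:2611.19585, 2026.
\bibitem{RB} Z. Ren and R. F. Barber. Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B} 86, 2024.
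\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{Spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.
\bibitem{VW} V. Vovk and R. Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.} 49, 2021.
\bibitem{WR} R. Wang and A. Ramdas. False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{Xu} Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas and J. Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.
\end{thebibliography}

\appendix

\section{FDR Control of the Entropic Group Competition Test}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
By \eqref{eq:sym}, each null label $L_{ij}$ is $\mathrm{Bernoulli}(p_i)$ and independent of $(\mathbf W_i,\mathbf L_{i,-j})$. Hence the null labels of group $i$ are independent $\mathrm{Bernoulli}(p_i)$ variables given $\mathbf W_i$. List them by decreasing score, breaking ties by index, and let $Z_i$ be the variable of Lemma~\ref{lem:Z} for this list. Then
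\[
E=\sum_i\omega_i\ee^{Z_i-K_i}\qquad\text{satisfies}\qquad\EE[E]\le1,
\]
whatever the dependence between the groups.

Fix a feasible triple. Write $V(w)=\sum_i\sum_{j\in\mathcal H_0^i}w_{ij}L_{ij}$ and $b=\log(1+1/\eps)$. If $\tau_i>0$, the numbers $x_{ij}/\tau_i$ lie in $[0,\lb_i]$ and are nonincreasing along the list. Since $\Lambda_i\ge0$,
\[
\beta\sum_{j\in\mathcal H_0^i}x_{ij}L_{ij}\le\tau_iZ_i+\sum_{j:L_{ij}=0}\tau_i\Lambda_i(x_{ij}/\tau_i).
\]
If $\tau_i=0$, both sides vanish. Jensen's inequality with weights $\tau_i/|\tau|$ gives
\[
\sum_{i:\tau_i>0}\tau_i\Big(Z_i-K_i-\log\frac{\tau_i}{\omega_i|\tau|}\Big)\le|\tau|\log E,
\]
and this is trivial when $\tau=0$. We add these inequalities and bound the null part of $\beta\sum(w_{ij}-x_{ij})L_{ij}$ by the last sum in $\widehat V$. The result is
\[
\beta V(w)\le\widehat V+|\tau|(\log E-b).
\]
The inequality $\log y\le y/\ee$ gives $\log E-b\le\ee^{-b-1}E$, and \eqref{eq:Vlow} gives $|\tau|\le\widehat V/b$. Also $\ee^{-b}\le\eps$ and $\ee b\ge\ee\log2>1$. Therefore $\beta V(w)\le(1+\eps E)\widehat V$, and \eqref{eq:feas} yields
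\[
\frac{V(w)}{R(w)}\le\alpha\,\frac{1+\eps E}{1+\eps}.
\]
The right side does not depend on the triple and has mean at most $\alpha$. The feasible set depends on the data only through the labels and the ordering of the scores, so all quantities are measurable. Finally, given the data, the FDP of the EGC filter has mean $V(w)/R(w)$ for the scaled maximizer, which is feasible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:thr}]
Take $\omega_i=1/d$, $w_{ij}=x_{ij}=\mathbf 1\{W_{ij}\ge t_i\}$ and $\tau_i=\lambda^{-1}\mathbf 1\{t_i<\infty\}$. This triple is admissible, $R(w)=R_+$, and $\widehat V$ is the fraction in \eqref{eq:thr}. Apply Theorem~\ref{thm:fdr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gc}]
Let $k=\lfloor(\log d)/\lb\rfloor$. Then $\PP\{G\wedge m\ge k\wedge m\}\ge p^k\ge1/d$, so $d\,\EE f(G\wedge m)\ge f(k\wedge m)$ for each $f$ in \eqref{eq:q}. Thus
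\begin{equation}\label{eq:qup}
q\le\frac{\alpha}{k\wedge m}.
\end{equation}
An active group requires $qm\ge1$, so $k<m$. Summing the constraints of the active groups gives $k(S+R_-)\le\alpha R_+$.

For large $d$ choose $\lambda$ with $\Lambda(\lambda)=\log\log d$, that is,
\[
\lambda=\lb+\log\Big(1-\frac1{(1+r)\log d}\Big).
\]
Then $\lambda k=\log d+\mathcal O(1)$. The left side of \eqref{eq:thr}, divided by $R_+$, is at most
\[
(1+\eps)^2\alpha\,\frac{S\log(d/S)+\kappa S+R_-\log\log d}{\lambda k\,(S+R_-)},
\]
which has the stated form. The last assertion holds because the EGC filter maximizes $R(w)$ and $R_+$ is an integer.
\end{proof}

\section{Optimality of the Entropic Group Competition Test}

In this appendix, $i$ indexes types and $L_{ij}$ denotes a label of type $i$. We use the following form of the minimax theorem \cite{Sion}. If $X$ and $Y$ are convex subsets of Euclidean spaces, $X$ is compact, and $F:X\times Y\to\RR$ is continuous, concave in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

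\subsection{Power of the filter}

The first lemma turns the critical level into an admissible triple. It is proved in Appendix~\ref{app:aux}. Define
\[
H(\tau)=\sum_i\tau_i\Big(\log\frac{d\tau_i}{|\tau|}+\kappa\Big),\qquad
\overline V(w,x,\tau)=H(\tau)+\sum_{i,j}\Big\{u_{ij}\tau_i\Lambda\Big(\frac{x_{ij}}{\tau_i}\Big)+\theta_{ij}(w_{ij}-x_{ij})\Big\}.
\]

\begin{Lemma}\label{lem:dual}
There are $w\in\cW_N$, $x$, $\tau\ge0$ and $\lambda_0\in(0,\lb)$ such that
\[
0\le x_{ij}\le w_{ij}\wedge\lambda_0\tau_i,\qquad x_{ij}\ge x_{ik}\ \text{ whenever }\theta_{ij}\ge\theta_{ik},\qquad \overline V(w,x,\tau)\le N\alpha_\kappa(N)+1 .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 1]
Since $\kappa\ge\log2$, Lemma~\ref{lem:const} lets us fix $\eta>0$ with
\[
(1+\eps)^2(1+\eta)\limsup\alpha_\kappa(N)<\alpha .
\]
Take the triple of Lemma~\ref{lem:dual} and replace $\tau$ by $\tau'=(1+\eta)\tau$. This multiplies $H$ by $1+\eta$. Because $\Lambda(\lambda)/\lambda$ is increasing, it does not increase the other terms of $\overline V$, and
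\[
\tau_i'\Lambda(x_{ij}/\tau_i')\le\Lambda(\lambda_1)/\lambda_1,\qquad\lambda_1=\lb/(1+\eta).
\]
Transfer $(w,x,\tau')$ from types to groups by the random permutation. It is admissible because the model is monotone. The variable $\widehat V$ is the constant $H(\tau')\ge0$ plus a sum of independent, nonnegative and uniformly bounded terms. Its mean is at most $(1+\eta)(N\alpha_\kappa(N)+1)$, so its variance is $\mathcal O(N)$. Similarly, $R(w)$ has mean $N$ and variance at most $N$.

Since $N\to\infty$, Chebyshev's inequality shows that, with probability tending to one, the triple is feasible and $\lfloor R(w)\rfloor\ge N-N^{2/3}$. On this event the EGC filter makes at least $\lfloor R(w)\rfloor$ rejections.
\end{proof}

\subsection{The lower bound}

The next lemma, also proved in Appendix~\ref{app:aux}, makes room for the pools.

\begin{Lemma}\label{lem:shrink}
Let $v\in\cV_c$ and $\eta\in(0,1)$. Put $v'_{ij}=ru_{ij}\vee(1-\eta)v_{ij}$ and $B_i=\{j:v'_{ij}>ru_{ij}\}$. Then
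\[
\sum_{i\in\cS}\ee^{(1+\eta)D_i(v')}\le\ee^cd\,(s/d)^{\eta^2},\qquad\sum_i|B_i|\le\frac{\mu}{\eta p}.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 2]
Passing to subsequences, we may assume that $d/s\to\infty$ or that $d/s$ is bounded. Steps 1 to 4 treat the first case, and Step 5 treats the second.

Fix $\eta\in(0,1)$ and $h>0$. By the minimax theorem, some $v\in\cV_{\log2}$ has $\min_{w\in\cW_N}\sum w_{ij}v_{ij}=N\alpha^*(N)$. Take $v'$ and $B_i$ from Lemma~\ref{lem:shrink}, and put $\gamma_{ij}=v'_{ij}/\theta_{ij}\in[0,1]$. For null types, $\gamma_{ij}=1$.

\emph{Step 1: nominal nulls.} Draw the labels of all types as in the model. Let $A_i$ contain every $j$ with $L_{ij}=0$, and contain each $j$ with $L_{ij}=1$ independently with probability $\gamma_{ij}$. We call the elements of $A_i$ the nominal nulls of type $i$. Given $A_i$, the labels outside $A_i$ equal $1$. The labels in $A_i$ are independent Bernoulli variables with means $\vartheta_{ij}=v'_{ij}/(u_{ij}+v'_{ij})\in[p,1]$, and $\vartheta_{ij}=p$ for $j\notin B_i$.

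Let $Q_{i,A}$ be the law of one group with scores $W^{(i)}$, independent $\mathrm{Bernoulli}(p)$ labels on $A$, and labels $1$ outside $A$. Given $A_i=A$, the data of type $i$ have density
\[
\rho_i(A,l)=\prod_{j\in A\cap B_i}\Big(\frac{\vartheta_{ij}}p\Big)^{l_j}\Big(\frac{1-\vartheta_{ij}}{1-p}\Big)^{1-l_j}
\]
with respect to $Q_{i,A}$. Unconditionally, $\log\rho_i(A_i,\mathbf L_i)$ is a sum of independent terms and has mean $D_i(v')$. Its variance is at most $CD_i(v')$, where
\[
C=\sup_{p<\vartheta\le1}\frac{\vartheta\log^2\frac\vartheta p+(1-\vartheta)\log^2\frac{1-\vartheta}{1-p}}{\vartheta\log\frac\vartheta p+(1-\vartheta)\log\frac{1-\vartheta}{1-p}} .
\]
This constant is finite, because the ratio is continuous on $(p,1]$ and tends to $2$ as $\vartheta\downarrow p$.

Call $i\in\cS$ \emph{typical} if $\log\rho_i(A_i,\mathbf L_i)\le(1+\eta)D_i(v')+h$. By Chebyshev's inequality,
\begin{equation}\label{eq:atyp}
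\PP\{i\text{ is not typical}\}\le\frac{CD_i(v')}{(\eta D_i(v')+h)^2}\le\frac{C}{4\eta h}.
\end{equation}

\emph{Step 2: pools and true nulls.} For $i\in\cS$ let $M_i=\lceil\eta^{-1}\ee^{(1+\eta)D_i(v')+h}\rceil$. By Lemma~\ref{lem:shrink}, $\sum_{i\in\cS}(M_i+1)=o(d)$. So we can eventually form $d$ slots, consisting of the pool slots $(i,k)$, for $i\in\cS$ and $0\le k\le M_i$, and of free slots. Draw independent indices $J_i$, uniform on $[M_i]$. Give the slots the following null sets.
\begin{itemize}
\item Slot $(i,J_i)$ has the null set $A_i^{J_i}=A_i$.
\item Every other slot $(i,k)$ with $k\ge1$ has a null set $A_i^k$ that agrees with $A_i$ outside $B_i$. Its part $A_i^k\cap B_i$ is a fresh independent copy of $A_i\cap B_i$.
\item Slot $(i,0)$ has the null set $A_i\setminus B_i$.
\item Each free slot has the null set $[m]$.
\end{itemize}
Place the data of signal type $i$ in slot $(i,J_i)$ if $i$ is typical, and in slot $(i,0)$ otherwise. Place the $d-s$ null types in the remaining slots by a uniform random bijection. Finally, map slots to groups by an independent uniform bijection $\Pi$. Each group inherits the data and the null set of its slot.

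The resulting assignment $\sigma$ of types to groups is uniform, and is independent of everything drawn before $\Pi$. In particular, the data have law $\PP_\theta$. From now on, FDP refers to the null sets just defined.

\emph{Step 3: validity gives $\EE[\mathrm{FDP}]\le(1+\eta)\alpha$.} Condition on $\Pi$ and on the null sets of all slots. Let $P$ be the conditional law of the data, and let $\nu_a$ be its marginal for the group in slot $a$. Call a finite measure on one group's data \emph{symmetric} for $a$ if, for each null $j$ of that slot, it gives $F\cap\{L_j=1\}$ exactly $r$ times the mass of $F\cap\{L_j=0\}$, for every event $F$ determined by the scores and the other labels. Sums and nonnegative multiples of symmetric measures are symmetric. For a probability measure, symmetry is condition \eqref{eq:sym}.

The part of $\nu_a$ on which the slot holds a null type is symmetric, because all its labels are then independent $\mathrm{Bernoulli}(p)$ variables, independent of the scores. It remains to examine the parts that come from signal types. The law of $(A_i^k)_{k\in[M_i]}$ does not depend on $J_i$, so $J_i$ is still uniform under the conditioning. Given also $J_i=k$, the data of type $i$ have density $\rho_i(A_i^k,\cdot)$ with respect to $Q_{i,A_i^k}$.

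Consider $a=(i,0)$. Typicality depends only on $J_i$ and the labels in $B_i$. The labels in $A_i\setminus B_i$ are independent $\mathrm{Bernoulli}(p)$ variables, independent of $J_i$ and of the other labels. So $\nu_a$ is symmetric. For these slots and for free slots, put $\xi_a=\nu_a$.

Now consider $a=(i,k)$ with $k\ge1$, and write $Q=Q_{i,A_i^k}$, which is symmetric for $a$. The part of $\nu_a$ that comes from type $i$ is
\[
\nu_a^{\mathrm{sig}}=M_i^{-1}\rho_i(A_i^k,\cdot)\,\mathbf 1\{\text{typical}\}\,Q\le\eta Q,
\]
by the choice of $M_i$. Let $\pi_a$ be its total mass. Then
\[
\xi_a=\eta^{-1}\big\{(\eta+\pi_a)Q-\nu_a^{\mathrm{sig}}\big\}
\]
is a probability measure, and $\nu_a+\eta\xi_a=(\nu_a-\nu_a^{\mathrm{sig}})+(\eta+\pi_a)Q$ is symmetric.

It follows that every marginal of
\[
P'=\frac{1}{1+\eta}\Big(P+\eta\bigotimes_a\xi_a\Big)
\]
is symmetric. So $P'$ is a law of group competition statistics for the given null sets, and the procedure has FDR at most $\alpha$ under $P'$. Since $P\le(1+\eta)P'$, its expected FDP under $P$ is at most $(1+\eta)\alpha$. Removing the conditioning proves the claim.

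\emph{Step 4: $N$ rejections force a large FDP.} The minimum of $\sum w_{ij}v'_{ij}=\sum w_{ij}\theta_{ij}\gamma_{ij}$ over $\cW_N$ is attained by filling the coordinates in increasing order of $\gamma_{ij}$. Let $\gamma_0\in[0,1]$ be the last value used, and put $Y=\sum_{i,j}L_{ij}(\gamma_0-\gamma_{ij})_+$. Then
\begin{equation}\label{eq:Y}
\gamma_0N-\EE Y=\min_{w\in\cW_N}\sum_{i,j}w_{ij}v'_{ij}\ge(1-\eta)N\alpha^*(N),\qquad\operatorname{Var}Y\le\EE Y\le N .
\end{equation}

Let $\mathcal F$ be generated by the labels of the types, by $\sigma$, and by the procedure's own randomization. The set $\cR$ is $\mathcal F$-measurable. Given $\mathcal F$, hypothesis $j$ of type $i$ is a nominal null with probability
\[
1-L_{ij}(1-\gamma_{ij})\ge\gamma_0-L_{ij}(\gamma_0-\gamma_{ij})_+ .
\]
On the event $\Omega=\{|\cR|\ge N\}$, the conditional expected fraction of nominal nulls in $\cR$ is therefore at least $\gamma_0-Y/N$.

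A nominal null can fail to be a true null in only two ways. First, it may belong to a null type placed in a pool slot. Given $\mathcal F$, each null type is so placed with probability $\sum_iM_i/(d-s)$. Second, it may lie in $B_i$ for a type $i$ that is not typical. By \eqref{eq:atyp} and Lemma~\ref{lem:shrink}, the expected number of such hypotheses is at most $C\mu/(4\eta^2ph)$. With Step 3 and \eqref{eq:Y}, we obtain
\begin{align*}
(1+\eta)\alpha&\ge\EE\big[\mathbf 1_\Omega(\gamma_0-Y/N)\big]-\frac{\sum_iM_i}{d-s}-\frac{C\mu}{4\eta^2phN}\\
&\ge(1-\eta)\,\alpha^*(N)\,\PP_\theta(\Omega)-N^{-1/2}-o(1)-\frac{C\mu}{4\eta^2phN}.
\end{align*}
The ratio $\mu/N$ is bounded. Take the upper limit, then let $h\to\infty$, and then let $\eta\downarrow0$.

\emph{Step 5: bounded $d/s$.} Here \eqref{eq:regime} forces $s\log(\ee d/s)=o(\mu)$, so $\alpha^*(N)-\alpha_0(N)\to0$ by Lemma~\ref{lem:const}. Draw the sets $A_i$ as in Step 1 with $v'=ru$, and let $A_i$ be the true null set of the group that receives type $i$. No pools are needed. All $\vartheta_{ij}$ equal $p$, so \eqref{eq:sym} holds given the permutation and the null sets. Hence $\EE[\mathrm{FDP}]\le\alpha$. Nominal and true nulls now coincide, and the argument of Step 4 gives $\alpha\ge\alpha_0(N)\PP_\theta(\Omega)-N^{-1/2}$.
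\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:block}]
Write $u=1-\theta$. We have $\mu=sn(\theta-ru)$ with $\theta>ru$, so \eqref{eq:regime} holds. Null types have $D_i(v)=0$, so the last constraint in $\cV_{\log2}$ reads $s^{-1}\sum_{i\in\cS}\ee^{D_i(v)}\le1+d/s$. Let $v^*$ be the largest $v\le\theta$ with $nD(v,u)\le\log(1+d/s)$.

The array equal to $v^*$ on the blocks and to $p$ elsewhere lies in $\cV_{\log2}$, and all its ratios $v_{ij}/\theta_{ij}$ are at least $v^*/\theta$. Thus $\alpha^*(N)\ge v^*/\theta$. Conversely, take $w=a$ on the blocks and $w=0$ elsewhere. By Jensen's inequality, the block average $\bar v$ of any $v\in\cV_{\log2}$ satisfies $\ee^{nD(\bar v,u)}\le1+d/s$, so $\bar v\le v^*$. Hence $\alpha^*(N)=v^*/\theta$. The limit follows because $D(\cdot,u)$ is continuous and strictly increasing on $[ru,\infty)$.

Now let $\theta<1$ and $d\to\infty$. Since $m\ge n\to\infty$, \eqref{eq:qup} gives $q\to0$. If the GC threshold of an active group retains $k$ hypotheses, then $k\ge1/q$ and fewer than $qk$ of them have label $0$. The labels of a type are independent, and each is $0$ with probability at least $u$. Once $q\le u/2$, Hoeffding's inequality bounds the expected number of rejections for that type by $\sum_{k\ge1/q}k\,\ee^{-ku^2/2}$, which tends to zero.
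\end{proof}

\section{Proofs of Auxiliary Lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
We first bound $K$. Clearly $a_n\ge1$. Put $\iota=I(r/\beta)>0$. For $y\le r/\beta$ we have $I(\beta y)=0$. For $y>r/\beta$, convexity gives $I(\beta y)=\int_{r/\beta}^y\beta I'(\beta t)\,\mathrm dt\le\beta(I(y)-\iota)$. Chernoff's bound gives $\PP\{nI(\bar G_n)>t\}\le\ee^{-t}$ for $t\ge0$. Therefore
\[
a_n-1\le\int_0^\infty\beta\ee^{\beta t}\,\PP\{nI(\bar G_n)>n\iota+t\}\,\mathrm dt\le\frac{\beta}{1-\beta}\ee^{-n\iota}=\frac{\ee^{-n\iota}}{\eps}.
\]
Dividing by $n$ and summing proves the bound on $K$.

Next, extend the labels to an infinite independent sequence, and extend each sequence of bets by zeros. Let $G_0$ be the number of ones before the first zero. Let $G_k$ be the number of ones between the $k$th and the $(k+1)$th zero. These are independent copies of $G$. The bets on the first $G_0$ ones are at most $\lb$, and the bets on the $G_k$ ones after the $k$th zero are at most the bet on that zero. A bet of $\lb$ on a zero gives the value $-\infty$. Hence
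\[
Z\le\beta\lb G_0+T_n,\qquad T_n=\sup_{\lb>\lambda_1\ge\dots\ge\lambda_n\ge0}\sum_{k=1}^n\{\beta\lambda_kG_k-\Lambda(\lambda_k)\}.
\]
The variable $G_0$ is independent of $T_n$, and $\EE\,\ee^{\beta\lb G_0}=\ee^{\Lambda(\beta\lb)}$. It remains to show that
\begin{equation}\label{eq:Tn}
\EE\,\ee^{T_n}\le\exp\Big\{\sum_{k\ge1}\frac{a_k-1}{k}\Big\}.
\end{equation}

To remove ties, let $X_k=G_k-\zeta U_k$, where $\zeta>0$ and the $U_k$ are independent uniform variables on $[0,1]$. Call a block of consecutive $X_k$ \emph{low} if each proper initial segment has a mean strictly below the mean of the block. Almost surely, the least concave majorant of the partial sums splits $X_1,\dots,X_n$ into low blocks, with lengths $n_1,\dots,n_h$ and means $y_1>\dots>y_h$. On a low block with mean $y$, summation by parts gives $\sum\lambda_kX_k\le y\sum\lambda_k$ for nonincreasing $\lambda_k$. By \eqref{eq:D},
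\[
T_n\le n\zeta\lb+\sum_{f=1}^hn_fI(\beta y_f).
\]

Almost surely, exactly one of the $k$ cyclic shifts of a block of length $k$ is low. It is the shift that starts after the maximum of the centered partial sums. Shifts preserve the law and the mean of the block. Since also $X_j\le G_j$,
\[
\EE\big[\mathbf 1\{(X_1,\dots,X_k)\text{ is low}\}\,\ee^{kI(\beta\bar X_k)}\big]=\frac1k\EE\,\ee^{kI(\beta\bar X_k)}\le\frac{a_k}{k}.
\]
Now sum over all compositions $(n_1,\dots,n_h)$ of $n$. For a fixed composition the blocks are independent. Permuting the blocks permutes the compositions with $h$ parts, so after summation each of the $h!$ orderings of the block means contributes the same amount. Letting $\zeta\downarrow0$, we get
\[
\EE\,\ee^{T_n}\le\sum_{h=1}^n\frac1{h!}\sum_{\substack{n_1+\dots+n_h=n\\ n_1,\dots,n_h\ge1}}\ \prod_{f=1}^h\frac{a_{n_f}}{n_f}.
\]
The right side is the coefficient of $z^n$ in $\exp\{\sum_ka_kz^k/k\}$. With $T_0=0$ and $0<z<1$, it follows that
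\[
(1-z)\sum_{n\ge0}z^n\,\EE\,\ee^{T_n}\le\exp\Big\{\sum_{k\ge1}\frac{(a_k-1)z^k}{k}\Big\}.
\]
The sequence $T_n$ is nondecreasing, so the left side tends to $\sup_n\EE\,\ee^{T_n}$ as $z\uparrow1$. This proves \eqref{eq:Tn}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
We have $v'\le(1-\eta)v+\eta ru$. The function $D(\cdot,u)$ is nondecreasing and convex, and vanishes at $ru$. So $D_i(v')\le(1-\eta)D_i(v)$. By H\"older's inequality,
\[
\sum_{i\in\cS}\ee^{(1+\eta)D_i(v')}\le\sum_{i\in\cS}\ee^{(1-\eta^2)D_i(v)}\le s^{\eta^2}(\ee^cd)^{1-\eta^2},
\]
which gives the first bound. If $j\in B_i$, then $ru_{ij}<(1-\eta)\theta_{ij}$, so $\theta_{ij}-ru_{ij}>\eta p$. All terms in the sum defining $\mu$ are nonnegative, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Clearly $\alpha_0\le\alpha^*\le\alpha_c\le1$. Let $v\in\cV_c$, $w\in\cW_N$ and $\lambda\in(0,\lb)$. By \eqref{eq:D} and the convexity of $\Lambda$,
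\[
\lambda w_{ij}v_{ij}\le D(v_{ij},u_{ij})+u_{ij}\Lambda(\lambda w_{ij})\le D(v_{ij},u_{ij})+u_{ij}w_{ij}\Lambda(\lambda).
\]
Null types have $D_i(v)=0$, and Jensen's inequality gives $\sum_{i\in\cS}D_i(v)\le s\{c+\log(d/s)\}$. Choosing $w$ to attain $\alpha_0(N)$, we obtain
\[
\alpha_c(N)\le\frac{\Lambda(\lambda)}{r\lambda}\,\alpha_0(N)+\frac{s\{c+\log(d/s)\}}{\lambda N}.
\]
If $s\log(\ee d/s)=o(\mu)$, the last term tends to zero. Letting $\lambda\downarrow0$ proves the second assertion.

For the first assertion, pass to a subsequence along which $d/s$ is bounded or tends to infinity. In the bounded case, \eqref{eq:regime} gives $\mu/s\to\infty$, and the second assertion applies. Otherwise fix $\eta\in(0,1)$. By Lemma~\ref{lem:shrink}, $\sum_{i=1}^d\ee^{D_i(v')}\le d+o(d)$ uniformly over $v\in\cV_c$, so eventually $v'\in\cV_{\log2}$. Since $v'\ge(1-\eta)v$, we get $\alpha^*(N)\ge(1-\eta)\alpha_c(N)$. Now let $\eta\downarrow0$.
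\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $w\in\cW_N$ attain $\alpha_\kappa(N)$, and let $\mathcal C=\{\ell\in\RR^d:\sum_i\ee^{\ell_i}\le d\ee^\kappa\}$. Then $N\alpha_\kappa(N)$ is the maximum of $\sum w_{ij}v_{ij}$ over $ru\le v\le\theta$ and $\ell\in\mathcal C$, subject to the convex constraints $D_i(v)\le\ell_i$. These constraints hold strictly at $v=ru$ and $\ell_i=\kappa$. By Slater's condition, there are multipliers $\tau_i\ge0$ with
\[
N\alpha_\kappa(N)=\sup_{\ell\in\mathcal C}\sum_i\tau_i\ell_i+\sum_{i,j}\ \max_{ru_{ij}\le v\le\theta_{ij}}\{w_{ij}v-\tau_iD(v,u_{ij})\}.
\]
The supremum is at least $H(\tau)$. This is trivial for $\tau=0$. Otherwise, approach the point $\ell_i=\kappa+\log(d\tau_i/|\tau|)$, which has $\ell_i=-\infty$ where $\tau_i=0$.

Each inner maximum can be taken over $[0,\theta_{ij}]$, because $w_{ij}\ge0$ and $D(\cdot,u_{ij})$ vanishes on $[0,ru_{ij}]$. By \eqref{eq:D} and the minimax theorem, it equals
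\[
\inf_{0\le\lambda<\lb}\big\{\theta_{ij}(w_{ij}-\tau_i\lambda)_++u_{ij}\tau_i\Lambda(\lambda)\big\}.
\]
Choose $\lambda_{ij}\in(0,\lb)$ that attain these infima up to a total error of $1$. Put $x_{ij}=w_{ij}\wedge\tau_i\lambda_{ij}$ and $\lambda_0=\max\lambda_{ij}$. This shows that the compact set
\[
\mathcal K=\big\{(w,x):w\in\cW_N,\ 0\le x_{ij}\le w_{ij}\wedge\lambda_0\tau_i,\ \overline V(w,x,\tau)\le N\alpha_\kappa(N)+1\big\}
\]
is nonempty. Take $(w,x)\in\mathcal K$ that minimizes $\sum\theta_{ij}x_{ij}^2$.

Suppose that $\theta_{ij}\ge\theta_{ik}$ but $x_{ij}<x_{ik}$. Then $\tau_i>0$. Replace $x_{ij}$ and $x_{ik}$ by their average $\bar x$ with weights $\theta_{ij}$ and $\theta_{ik}$, and do the same for $w_{ij}$ and $w_{ik}$. This preserves $\sum\theta w$, $\sum\theta x$ and the bounds on $x$ and $w$. The function $g(x)=\tau_i\Lambda(x/\tau_i)$ is increasing and convex, so
\[
0\le\theta_{ij}\{g(\bar x)-g(x_{ij})\}\le\theta_{ik}\{g(x_{ik})-g(\bar x)\}.
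\]
Since $u_{ij}/\theta_{ij}\le u_{ik}/\theta_{ik}$, it follows that
\[
u_{ij}\{g(\bar x)-g(x_{ij})\}\le u_{ik}\{g(x_{ik})-g(\bar x)\}.
\]
Thus $\overline V$ does not increase, and the new pair lies in $\mathcal K$. But $\sum\theta_{ij}x_{ij}^2$ strictly decreases, which is a contradiction. Hence $x$ has the required monotonicity.
\end{proof}

\end{document}
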